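# BINOMIAL SMOOTHING AND THE CALIBRATION FRONTIER IN PAC–BAYES BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk bound that covers all posteriors, and stays within $\epsilon$ of the Clopper–Pearson (CP) bound at the prior, can be forced to be wide at other posteriors. The calibration frontier theorem of Anonymous (2026) identifies the optimal width, for fixed models and uniformly over growing finite libraries. We give one short proof of both statements. Our rule applies the method of types to a pair of binomial counts, and its width is controlled by reversing this smoothing with Bayes' rule. The converse uses one alternative law and one count cutoff. No convex duality, parameter grid or decomposition into count layers is needed. The argument also extends the uniform statement to all fixed confidence levels and makes it uniform over $\epsilon\in[0,1]$.

## 1 INTRODUCTION

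Foong et al. (2021) asked whether a PAC–Bayes bound can reduce to the CP bound when posterior and prior coincide. Anonymous (2026), cited below as [CF], determines the price of this requirement for finite libraries with binary losses. Suppose that with $N$ observations the bound at the prior may exceed CP by $e^{-\lambda N}$. The optimal width under a law $D$ then tends to the largest increase in posterior risk over laws $E$ that have $\mathrm{KL}(D\|E)\le\lambda$ and no greater prior risk.

We take this frontier as the main theorem of [CF]. It is stated there in two parts: Theorem 6 for a fixed model, and Theorem 7 uniformly over libraries, priors and laws. Each part has its own construction and converse. The obstacle to a common proof is dimension. With $M$ predictors, the method of types costs $2^M\log(N+1)/N$, so the uniform construction passes to a dual problem and discretizes its multipliers.

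Can the method of types alone give the uniform result? It can, because each posterior is compared with the prior through just two averaged losses, and each average can be estimated by a binomial count.

Our contributions are:

- **One rule for every regime.** A convex program with two statistical constraints attains the frontier for every library size and tolerance (Section 3.1).
- **One converse.** Moving a little mass to the zero loss vector reduces the lower bound to a single two-point test (Section 3.3).
- **A stronger conclusion.** Theorem 1 implies Theorems 6 and 7 of [CF] in full. It removes the latter's restrictions to $\delta=1/20$, $\tau=1/10$ and a fixed exponent $0<\lambda<\infty$.

### 1.1 Related Work

The closest work is [CF, Appendices K and L], which contains the only earlier proof we know. We reuse several of its ideas: the split failure budget, the calibration floor, log-concavity of binomial tails, the estimate at small prior risk, and mixing alternatives with the true law. The cutoff argument is also due to [CF], and our converse reduces everything to its easier case (Theorem 59, Case 1). All these steps are proved here. No result of [CF] is assumed.

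Replacing an average of predictors by a sampled committee is standard in margin theory (Schapire et al., 1998; Langford et al., 2001), and [CF, Lemma 66] uses it for logarithmic tests. Our Lemma 6 applies to committees the multi-category form of Seeger's (2002) bound, which Adams et al. (2024) prove with sharper constants. Van Parys et al. (2021) establish the optimality of reverse-KL confidence sets at exponential confidence. Shekhar & Agrawal (2026) combine mean-preserving discretization channels with data processing to derive dual formulas.

Bayes reversal of a channel is classical, and is the commutative case of the recovery map of Petz (1986). The step that shortens the proof is to reverse with respect to $D+\rho E$ for small $\rho$. This nearly preserves both the law $D$ and the relevant risks of $E$.

## 2 PRELIMINARIES AND PROBLEM SETUP

We use the setting of [CF, Section 5.2]. Let $\mathcal Z=\{0,1\}^M$, let $P$ be a positive prior on $\{1,\dots,M\}$, and fix $K\ge0$ and $\delta,\tau\in(0,1)$. For a law $D$ on $\mathcal Z$ and a posterior $Q$, write
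$$r(D)=\mathbb E_DZ,\qquad L_D(Q)=Q\cdot r(D),\qquad b(D)=L_D(P),\qquad \mathcal Q=\{Q:\mathrm{KL}(Q\|P)\le K\}.$$

The data are $S=(Z_1,\dots,Z_N)\sim D^N$, with empirical law $\widehat D$, and independent uniform variables $V_1,\dots,V_N$ on $(0,1)$. The count $K_P=\sum_i\mathbf 1\{V_i\le P\cdot Z_i\}$ has law $\mathrm{Bin}(N,b(D))$. Put $B_k(p)=\Pr\{\mathrm{Bin}(N,p)\le k\}$. The CP endpoint $c_k$ solves $B_k(c_k)=\delta$ for $k<N$, and $c_N=1$ (Clopper & Pearson, 1934). We abbreviate $c=c_{K_P}$.

A *rule* is a jointly measurable function $U(Q)=U(S,V,Q)\in[0,1]$. It is *valid* if, under every $D$, there is an event of probability at least $1-\delta$ on which $L_D(Q)\le U(Q)$ for all $Q$. The class $\mathcal A_N^+(\epsilon)$ consists of the valid rules with $U(P)\le c+\epsilon$ almost surely under every $D$. The width of a rule is
$$W(U)=\sup_{Q\in\mathcal Q}\,[U(Q)-L_{\widehat D}(Q)]_+ .$$
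As in [CF], probabilities involving $W$ refer to the completed space. With $q_D(U)$ the $(1-\tau)$-quantile of $W(U)$ under $D$, set
$$\mathfrak R_N^{\rm loc}(D;\epsilon)=\inf_{U\in\mathcal A_N^+(\epsilon)}q_D(U),\qquad \mathfrak R_N^{\rm glob}(\epsilon)=\inf_{U\in\mathcal A_N^+(\epsilon)}\sup_Dq_D(U).$$

For $\lambda\in[0,\infty]$, the limits are expressed through
$$\begin{aligned}
A_\lambda(D)&=\sup\{L_E(Q)-L_D(Q):Q\in\mathcal Q,\ \mathrm{KL}(D\|E)\le\lambda,\ b(E)\le b(D)\},\\
\Gamma&=\max\{Q\cdot v:Q\in\mathcal Q,\ v\in[-1,1]^M,\ P\cdot v=0\},\\
\nu(\lambda)&=\max\{y-x:0\le x\le y\le1,\ \mathrm{kl}(x,y)\le\lambda\}.
\end{aligned}$$
Here $\mathrm{kl}$ is binary relative entropy. All three quantities lie in $[0,1]$, and the divergence constraints are void at $\lambda=\infty$.

## 3 ONE RULE AND ITS OPTIMAL WIDTH

### 3.1 Binomial Smoothing

Put $m=\lceil N^{1/3}\rceil$ and $\mathcal X=\{0,1/m,\dots,1\}^2$. Let $\kappa_Q$ be the Markov kernel that sends $z\in\mathcal Z$ to $(X_1,X_2)\in\mathcal X$, where independently
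$$mX_1\sim\mathrm{Bin}(m,P\cdot z),\qquad mX_2\sim\mathrm{Bin}(m,Q\cdot z).$$
For an input law $E$, the output law $E\kappa_Q$ has mean $(b(E),L_E(Q))$. Define
$$a_\alpha(Q)=\frac{m\,\mathrm{KL}(Q\|P)+(m+1)^2\log(N+1)+\log(1/\alpha)}{N},\qquad a_0(Q)=\infty .$$

Given $\epsilon\in[0,1]$, take $\eta=\epsilon/(4N)$ and $\alpha=\delta(1-\delta)\eta$. Our rule is
$$\begin{aligned}
\mathcal C(Q)&=\big\{E:\ b(E)\le c+\eta,\ \ \mathrm{KL}(\widehat D\kappa_Q\|E\kappa_Q)\le a_\alpha(Q)\big\},\\
U^*(Q)&=\max\Big\{c-\mathrm{TV}(P,Q),\ \sup_{E\in\mathcal C(Q)}L_E(Q)\Big\},
\end{aligned}\tag{1}$$
where $E$ ranges over laws on $\mathcal Z$ and $\sup\varnothing=0$. The rule does not depend on $D$, $K$ or $\tau$. It uses no randomness beyond $(S,V)$, since $\widehat D\kappa_Q$ is a function of $S$ and $Q$.

### 3.2 The Frontier

**Theorem 1 (Uniform calibration frontier).** *There is a constant $C$, depending only on $\delta$ and $K$, with the following property. Put $\omega_N=C/\log(N+1)$. For all $N,M\ge1$, positive $P$, laws $D$ and $\epsilon\in[0,1]$, with $\lambda=N^{-1}\log(1/\epsilon)\in[0,\infty]$:*

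*(a) $U^*$ is valid, and $c\le U^*(P)\le c+\epsilon/(4N)$ on every sample.*

*(b) $\Pr_D\{W(U^*)>A_\lambda(D)+\omega_N\}\le\omega_N$.*

*(c) $\Pr_D\{W(U)<A_\lambda(D)-\omega_N\}\le\omega_N$ for every $U\in\mathcal A_N^+(\epsilon)$.*

*(d) $\sup_DA_\lambda(D)=\Gamma\nu(\lambda)$.*

**Corollary 2 (Local and global limits).** *Fix $\delta,\tau,K$. Let $\epsilon_N\in[0,1]$ satisfy $N^{-1}\log(1/\epsilon_N)\to\lambda\in[0,\infty]$. Then, uniformly over $M$, $P$ and $D$,*
$$\mathfrak R_N^{\rm loc}(D;\epsilon_N)-A_\lambda(D)\to0,\qquad \mathfrak R_N^{\rm glob}(\epsilon_N)-\Gamma\nu(\lambda)\to0 .$$
*The rule (1) attains both limits, has two-sided calibration error at most $\epsilon_N/4$ on every sample, and satisfies*
$$\sup_{M,P,D}\Pr\nolimits_D\{|W(U^*)-A_\lambda(D)|>a\}\to0\qquad\text{for every }a>0 .$$

Fixing $M$ and $P$ gives Theorem 6 of [CF], with its zero-tolerance clause at $\epsilon_N=0$. Taking $\epsilon_N=e^{-\lambda N}$ gives Theorem 7.

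### 3.3 Why the Two Bounds Match

Raising a CP endpoint by $\epsilon$ frees a failure probability between a constant times $\epsilon$ and $N\epsilon$. On the exponential scale both are $e^{-\lambda N}$.

*Proof idea for the upper bound.* The smoothed alphabet has $(m+1)^2$ points, whatever $M$ is. The freed probability therefore pays for a confidence set of radius $\lambda+o(1)$. Given $E\in\mathcal C(Q)$, we return to $\mathcal Z$ by Bayes reversal with respect to $D+\rho E$. This maps $\widehat D\kappa_Q$ close to $D$, and maps $E\kappa_Q$ to a law with nearly the prior and posterior risks of $E$. Data processing preserves the KL constraint, so the new law is almost feasible for $A_\lambda(D)$ (Appendix B).

*Proof idea for the lower bound.* Mix a nearly optimal alternative with $D$, and then with the zero vector, until its prior risk is exactly $c_j+2\epsilon$ for a cutoff $j$ below the counts typical of $D$. Under this law, failure at the prior on $\{K_P\le j\}$ leaves probability at most $2N\epsilon$ for other failures. A change of measure shows that the rule must cover the alternative's posterior risk on most samples from $D$ (Appendix C).

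## 4 DISCUSSION AND CONCLUSION

The fixed-model and growing-library frontiers follow from the same argument. Lemmas 6 and 7 below, with the perturbation estimate of Lemma 5, replace both constructions of [CF]. They avoid its logarithmic mixture tests, contrast entropy bound, reverse-KL dual, multiplier bounds and two grids. One alternative law replaces the count layers in both of its converses.

The error $\omega_N$ is additive and has not been optimized. The program (1) has $2^M$ variables, and we make no claim about its running time. For computation, the rule of [CF, Appendix L] has the advantage of polynomial cost at a fixed posterior. The other results of [CF], including those on convex comparators, are not treated here.

## PROOF GUIDE AND NOTATION

Appendix A contains three deterministic estimates. Appendix B proves Theorem 1(a,b), Appendix C proves (c), and Appendix D proves (d) and Corollary 2.

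Constants in $O(\cdot)$, and the threshold in "large $N$", depend only on $\delta$ and $K$. It suffices to prove (b) and (c) for large $N$, since enlarging $C$ makes $\omega_N\ge1$ for the other values. We write $\delta_{\mathbf 0}$ for the point mass at the zero vector, $\mathrm{TV}$ for half the $\ell^1$ distance, and $\mathrm{KL}(u\|v)=\sum_zu(z)\log(u(z)/v(z))$ for any nonnegative measures $u,v$.

Besides the inequalities of Markov and Chebyshev, we use these textbook facts on finite sets (see Cover & Thomas, 2006, Chapters 2 and 11):

- The log-sum inequality, and its consequences that KL is jointly convex and does not increase under Markov kernels.
- Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- Change of measure, $\mathbb E_\mu g\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^g$, which is Jensen's inequality for the logarithm.
- The method of types. On $J$ letters, $N$ draws have at most $(N+1)^J$ possible empirical laws. Under $\mu^N$, each such law $\widehat\mu$ has probability at most $e^{-N\mathrm{KL}(\widehat\mu\|\mu)}$.

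## A CALIBRATION SLACK AND STABILITY OF THE FRONTIER

**Lemma 3 (CP endpoints).** *The endpoints $c_k$ increase with $k$, and $c_k=k/N+O(N^{-1/2})$ uniformly in $k$. For $k<N$ and $0\le t\le1-c_k$,*
$$\delta-Nt\ \le\ B_k(c_k+t)\ \le\ \delta-\delta(1-\delta)t.\tag{2}$$

*Proof.* Monotonicity holds because $B_k(p)$ increases in $k$ and decreases in $p$. Let $k<N$ and $Y\sim\mathrm{Bin}(N,c_k)$. The events $\{Y\le k\}$ and $\{Y>k\}$ have probabilities $\delta$ and $1-\delta$, and on one of them $|Y-Nc_k|\ge|k-Nc_k|$. Chebyshev's inequality gives $4N(c_k-k/N)^2\le1/\min\{\delta,1-\delta\}$.

Next, $-B_k'(p)=N\binom{N-1}kp^k(1-p)^{N-1-k}\le N$, which proves the left side of (2). The ratio $B_k/(-B_k')$ is a positive combination of the decreasing functions $(1-p)^{i+1}p^{-i}$, $0\le i\le k$. Hence $\log B_k$ is concave. It vanishes at zero, so
$$B_k(c_k+t)\le\delta^{(c_k+t)/c_k}\le\delta^{1+t}\le\delta(1-t+t\delta).\qquad\square$$

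**Lemma 4 (Elementary frontier bounds).** *We have $A_0(D)=0$. For finite $\lambda\ge0$ and $t>0$,*
$$0\le A_{\lambda+t}(D)-A_\lambda(D)\le\sqrt{t/2},\qquad 0\le A_\infty(D)-A_\lambda(D)\le e^{-\lambda}.\tag{3}$$
*If $Q\in\mathcal Q$, $p\in(0,1)$ and $b(E)\le p$, then*
$$L_E(Q)\le\frac{K+\log2}{\log(1/p)}.\tag{4}$$

*Proof.* Monotonicity in $\lambda$ and $A_0=0$ are immediate. Replacing $E$ by $(1-s)E+sD$ preserves the constraint $b(E)\le b(D)$ and multiplies the gain $L_E(Q)-L_D(Q)$ by $1-s$. The new divergence is at most both $(1-s)\mathrm{KL}(D\|E)$ and $\log(1/s)$.

For the first bound in (3), take $s=t/(\lambda+t)$. By Pinsker's inequality, the gain lost is at most $s\sqrt{(\lambda+t)/2}\le\sqrt{t/2}$. For the second, take $s=e^{-\lambda}$.

For (4), data processing through $h\mapsto\mathrm{Bernoulli}(r_h(E))$ gives
$$K\ge\mathrm{kl}(L_E(Q),b(E))\ge L_E(Q)\log(1/p)-\log2 .\qquad\square$$

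**Lemma 5 (Almost feasible alternatives).** *Let $\lambda\in[0,\infty]$, $0<t\le1/16$ and $Q\in\mathcal Q$. Suppose the laws $D',E'$ satisfy*
$$\mathrm{TV}(D',D)\le t,\qquad \mathrm{KL}(D'\|E')\le\lambda+t,\qquad b(E')\le b(D)+t .$$
*Then $L_{E'}(Q)-L_D(Q)\le A_\lambda(D)+O(1/\log(1/t))$.*

*Proof.* If $b(D)<\sqrt t$, then $b(E')\le2\sqrt t\le t^{1/4}$ and (4) suffices. Otherwise put $u=\min(D,D')$ and $w=D-u$. Both $w$ and $D'-u$ have mass $s=\mathrm{TV}(D',D)\le t$. Define the law
$$F=\gamma E'+w+2\sqrt t\,\delta_{\mathbf 0},\qquad \gamma=1-s-2\sqrt t\ \ge\ 1-3\sqrt t\ \ge\ \tfrac14 .$$
It satisfies $b(F)\le(1-2\sqrt t)\,b(D)+2t\le b(D)$ and $L_F(Q)\ge L_{E'}(Q)-3\sqrt t$. This settles the case $\lambda=\infty$.

For finite $\lambda$,
$$\mathrm{KL}(D\|E'+w)\le\mathrm{KL}(u\|E')\le\mathrm{KL}(D'\|E')-\mathrm{KL}(D'-u\|E')\le\lambda+t-s\log s .$$
The first and last steps use the log-sum inequality. The middle step uses $u\le D'$ and $D'-u\le D'$ inside the logarithms. Since $F\ge\gamma(E'+w)$, we obtain
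$$\mathrm{KL}(D\|F)\le\lambda+t-s\log s-\log\gamma\le\lambda+O(\sqrt t).$$
By (3), $L_F(Q)-L_D(Q)\le A_\lambda(D)+O(t^{1/4})$. $\square$

## B SMOOTHING, REVERSAL, AND THE UPPER BOUND

### B.1 Coverage and calibration

**Lemma 6 (Types after smoothing).** *For every $D$ and $\beta\in[0,1]$, with probability at least $1-\beta$,*
$$\mathrm{KL}(\widehat D\kappa_Q\|D\kappa_Q)\le a_\beta(Q)\qquad\text{for all }Q .$$

*Proof.* The case $\beta=0$ is trivial. For a tuple $H=(h_1,\dots,h_{2m})$ of predictors, define
$$T_H(z)=\Big(\frac1m\sum_{l\le m}z_{h_l},\ \frac1m\sum_{l>m}z_{h_l}\Big)\in\mathcal X,\qquad g(H)=N\,\mathrm{KL}(\widehat DT_H\|DT_H),$$
where $DT_H$ denotes the image law. The method of types gives $\mathbb E_Se^{g(H)}\le(N+1)^{(m+1)^2}$ for each $H$. By Markov's inequality, with probability at least $1-\beta$,
$$\mathbb E_{H\sim P^{2m}}e^{g(H)}\le(N+1)^{(m+1)^2}/\beta .$$
Now take any $Q$. For $H\sim P^m\otimes Q^m$, the point $T_H(z)$ has law $\kappa_Q(z,\cdot)$. Joint convexity and change of measure give
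$$N\,\mathrm{KL}(\widehat D\kappa_Q\|D\kappa_Q)\le\mathbb E_{P^m\otimes Q^m}\,g\le m\,\mathrm{KL}(Q\|P)+\log\mathbb E_{P^{2m}}e^{g}.\qquad\square$$

*Proof of Theorem 1(a).* The rule depends on the data only through $(S,K_P)$, which takes finitely many values. For each value, $\{(Q,E):E\in\mathcal C(Q)\}$ is compact by lower semicontinuity of KL. Hence $U^*$ is upper semicontinuous in $Q$ and jointly measurable. The bounds $c\le U^*(P)\le c+\eta$ follow directly from (1).

Let $k$ be the largest index with $c_k+\eta<b(D)$, if there is one. Then $k<N$, and (2) gives
$$\Pr\nolimits_D\{c+\eta<b(D)\}\le B_k(b(D))\le B_k(c_k+\eta)\le\delta-\alpha .$$
If there is no such index, this probability is zero. Together with Lemma 6 at $\beta=\alpha$, this shows that with probability at least $1-\delta$ we have $D\in\mathcal C(Q)$ for every $Q$. $\square$

### B.2 Bayes reversal and width

Put $\rho=m^{-1/3}$, which is of order $N^{-1/9}$.

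**Lemma 7 (Reversing the smoothing).** *For any laws $D,E$ and posterior $Q$, there is a Markov kernel $R$ from $\mathcal X$ to $\mathcal Z$ such that, with $E'=E\kappa_QR$,*
$$\mathrm{TV}(D\kappa_QR,D)\le\rho,\qquad |b(E')-b(E)|\le\rho,\qquad |L_{E'}(Q)-L_E(Q)|\le\rho .$$

*Proof.* Write $\kappa=\kappa_Q$ and $G=D+\rho E$. Define $R$ by Bayes' formula
$$(G\kappa)(x)\,R(x,z)=G(z)\,\kappa(z,x),\tag{5}$$
choosing $R(x,\cdot)$ arbitrarily where $(G\kappa)(x)=0$. Summing over $x$ gives $G\kappa R=G$. Thus $D\kappa R-D=\rho(E-E')$, which proves the first claim.

Draw $X\sim E\kappa$ and then $Z'\sim R(X,\cdot)$, so that $Z'\sim E'$. Since $E\le G/\rho$, (5) bounds the joint law of $(X,Z')$ by $\rho^{-1}G(z)\kappa(z,x)$. Under $\kappa(z,\cdot)$, the second coordinate has mean $Q\cdot z$ and variance at most $1/(4m)$. Therefore
$$|L_E(Q)-L_{E'}(Q)|^2\le\mathbb E\,(X_2-Q\cdot Z')^2\le\frac{1+\rho}{4m\rho}\le\rho^2 .$$
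The same calculation with $X_1$ and $P$ bounds the change in prior risk. $\square$

*Proof of Theorem 1(b).* Intersect the event of Lemma 6 at $\beta=1/N$ with $\{|K_P/N-b(D)|\le N^{-1/4}\}$. By Chebyshev's inequality, the intersection has probability $1-O(N^{-1/2})$. We work on this event.

For $Q\in\mathcal Q$ we have $a_{1/N}(Q)=O(N^{-1/3}\log N)$ and $a_\alpha(Q)\le\lambda+O(N^{-1/3}\log N)$. Pinsker's inequality and Lemma 3 then give, for large $N$ and all $Q\in\mathcal Q$,
$$\mathrm{TV}(\widehat D\kappa_Q,D\kappa_Q)\le\rho,\qquad a_\alpha(Q)\le\lambda+\rho,\qquad c+\eta\le b(D)+\rho .\tag{6}$$
Taking means of $X_2$ in the first bound gives $|L_{\widehat D}(Q)-L_D(Q)|\le\rho$.

Fix $Q\in\mathcal Q$ and $E\in\mathcal C(Q)$. Take $R$ and $E'$ from Lemma 7, and put $D'=\widehat D\kappa_QR$. Applying $R$ increases neither TV nor KL, so (6) and Lemma 7 yield
$$\mathrm{TV}(D',D)\le2\rho,\qquad \mathrm{KL}(D'\|E')\le\lambda+\rho,\qquad b(E')\le b(D)+2\rho .$$
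Lemma 5 with $t=2\rho$ now gives
$$L_E(Q)-L_{\widehat D}(Q)\le L_{E'}(Q)-L_D(Q)+2\rho\le A_\lambda(D)+O(1/\log N).$$
The other term in (1) satisfies $c-\mathrm{TV}(P,Q)-L_{\widehat D}(Q)\le c-b(\widehat D)\le2\rho$, because $P\in\mathcal Q$. Taking suprema over $E$ and $Q$ proves (b). $\square$

## C A CONVERSE FROM ONE CUTOFF

*Proof of Theorem 1(c).* We may assume $\epsilon>0$. Indeed, $\mathcal A_N^+(0)\subseteq\mathcal A_N^+(e^{-N^2})$, and (3) gives $A_\infty(D)-A_N(D)\le e^{-N}$.

Put $\theta=N^{-1/8}$ and let $N$ be large. If $\lambda\le5\theta$ or $b(D)\le\theta$, then Lemma 4 gives $A_\lambda(D)=O(1/\log N)$, and (c) follows from $W\ge0$. So assume $\lambda>5\theta$ and $b(D)>\theta$. In particular, $\epsilon\le e^{-5N\theta}$.

**Step 1: the alternative.** Choose a pair $(Q,E)$ feasible for $A_{\lambda-5\theta}(D)$ whose gain is within $\theta$ of that supremum. Set
$$E_1=(1-\theta)E+\theta D,\qquad b_1=b(E_1)\in[\theta^2,b(D)],\qquad j=\lfloor N(1-2\theta)b_1\rfloor<N .$$
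By Lemma 3, $c_j+2\epsilon$ differs from $(1-2\theta)b_1$ by $O(N^{-1/2})$. For large $N$ this is less than $\theta^3\le\theta b_1$. Hence $c_j+2\epsilon=(1-s)b_1$ for some $s\in[\theta,3\theta]$. The law $F=(1-s)E_1+s\delta_{\mathbf 0}$ satisfies
$$b(F)=c_j+2\epsilon,\qquad F\ge\tfrac\theta2D,\qquad L_F(Q)-L_D(Q)\ge A_{\lambda-5\theta}(D)-5\theta,\tag{7}$$
and
$$\mathrm{KL}(D\|F)\le\mathrm{KL}(D\|E_1)-\log(1-3\theta)\le\lambda-\theta .\tag{8}$$

**Step 2: the remaining failure budget.** Let $U\in\mathcal A_N^+(\epsilon)$. Under $F$, almost surely on $\{K_P\le j\}$, we have $U(P)\le c_j+\epsilon<b(F)$, so coverage fails. Coverage also fails on the disjoint event
$$\mathcal B=\{K_P>j,\ U(Q)<L_F(Q)\}.$$
Validity and (2) give $\Pr_F(\mathcal B)\le\delta-B_j(c_j+2\epsilon)\le2N\epsilon$.

**Step 3: change of measure.** Let $\Lambda=\sum_i\log(D(Z_i)/F(Z_i))$. By (8), its mean under $D$ is at most $N(\lambda-\theta)$. The inequality $\log^2x\le x+1/x$ and (7) bound its variance by $N(2/\theta+1)\le3N/\theta$. The uniforms $V_i$ have the same law under $D$ and $F$. Splitting at $\Lambda=N(\lambda-\theta/2)$ and using Chebyshev's inequality therefore gives
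$$\Pr\nolimits_D(\mathcal B)\le\frac{12}{N\theta^3}+e^{N(\lambda-\theta/2)}\Pr\nolimits_F(\mathcal B)\le\frac{12}{N\theta^3}+2Ne^{-N\theta/2}.$$
Since $b(D)-j/N\ge2\theta\,b(D)\ge2\theta^2$, Chebyshev's inequality also gives
$$\Pr\nolimits_D\{K_P\le j\}\le\frac1{16N\theta^4},\qquad \Pr\nolimits_D\{L_{\widehat D}(Q)>L_D(Q)+\theta\}\le\frac1{4N\theta^2}.$$
These three probabilities sum to $O(N^{-1/2})$. Outside the three events, $U(Q)\ge L_F(Q)$, and (7) and (3) give
$$W(U)\ge L_F(Q)-L_D(Q)-\theta\ge A_\lambda(D)-\sqrt{5\theta/2}-6\theta .\qquad\square$$

## D THE WORST LAW AND THE QUANTILE LIMITS

*Proof of Theorem 1(d).* Let $(Q,E)$ be feasible for $A_\lambda(D)$, with $t=\mathrm{TV}(D,E)>0$. Data processing through the indicator of $\{z:E(z)>D(z)\}$ gives $t\le\nu(\lambda)$. The vector $v=(r(E)-r(D))/t$ lies in $[-1,1]^M$ and has $P\cdot v\le0$. Moving it toward the all-one vector until $P\cdot v=0$ cannot decrease $Q\cdot v$. Hence the gain $t\,Q\cdot v$ is at most $\nu(\lambda)\Gamma$.

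Conversely, let $(Q,v)$ attain $\Gamma$ and let $(x,y)$ attain $\nu(\lambda)$. Let $G_+$ and $G_-$ be the product Bernoulli laws whose means are the positive and negative parts of $v$. Put
$$D=xG_++(1-x)G_-,\qquad E=yG_++(1-y)G_- .$$
Data processing gives $\mathrm{KL}(D\|E)\le\mathrm{kl}(x,y)\le\lambda$. Also $r(E)-r(D)=(y-x)v$, so the prior risks agree and the gain is $\nu(\lambda)\Gamma$. $\square$

*Proof of Corollary 2.* Write $\lambda_N=N^{-1}\log(1/\epsilon_N)$. By Theorem 1(a), $U^*\in\mathcal A_N^+(\epsilon_N)$ and has the stated calibration error. Once $\omega_N<\min\{\tau,1-\tau\}$, parts (b) and (c) give
$$q_D(U^*)\le A_{\lambda_N}(D)+\omega_N,\qquad q_D(U)\ge A_{\lambda_N}(D)-\omega_N$$
for all $M,P,D$ and all $U\in\mathcal A_N^+(\epsilon_N)$. By (3), $A_{\lambda_N}(D)\to A_\lambda(D)$ uniformly over $M,P,D$, including when $\lambda=\infty$.

Taking the infimum over $U$ proves the local limit and its attainment by $U^*$. Taking the supremum over $D$ first, and using (d), proves the global limit and its attainment. The uniform convergence in probability follows from (b) and (c) applied to $U^*$. $\square$
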